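\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\J}{\mathbb{J}}

\begin{document}

\title{A Short Proof of the Minimax Optimality of Stack-SVD for Shared Singular Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two noisy low-rank matrices have the same left singular vectors, their common subspace can be estimated from the singular value decomposition of their concatenation (Stack-SVD). Ma and Ma proved that this estimator attains the minimax rate. Their upper bound rests on the perturbation theory of Cai and Zhang, and their lower bound uses subspace packings, Fano's lemma and truncated Gaussian mixtures. We give a short, self-contained proof of both bounds. The upper bound follows by completing a square in the Gram matrix. The lower bound follows from two integrations by parts on the orthogonal group and Bessel's inequality, and it treats all signal strengths at once. It has the explicit constant $1/8$ and needs neither comparable dimensions nor a strong signal. The same arguments cover partially shared subspaces.
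\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ingular} vectors of a noisy matrix are the usual estimate of the subspace that carries its signal. Their accuracy is classically controlled by the theorems of Davis and Kahan \cite{DK} and Wedin \cite{Wedin}. For a wide matrix, however, the left singular subspace is easier to estimate than the right one, and Wedin's bound does not distinguish them. Cai and Zhang \cite{CZ} found the optimal rate for each side. Their perturbation inequalities were later rederived from an exact formula in \cite{LW} and applied to multitask learning in \cite{CCK}. For heteroskedastic noise, \cite{ZC} obtains near-optimal bounds that do not depend on the condition number.

Matching lower bounds are usually proved by applying Fano-type inequalities to a packing of subspaces; see \cite{CZ,CLM} and, more recently, \cite{Agt,SYM}. To capture the cost of many noisy columns, one takes a Gaussian right factor and conditions it to have a large least singular value. Wahl \cite{W1,W2} developed an alternative to packing, based on van Trees inequalities on the orthogonal group. He applied it to principal component analysis and to symmetric matrix denoising, where there is no unknown right factor.

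Here we revisit the problem studied by Ma and Ma \cite{MM}. One observes
\begin{equation}\label{model}
Y_i=X_i+Z_i\in\R^{n\times p_i},\qquad i=1,2,
\end{equation}
where $X_1$ and $X_2$ have $r$ left singular vectors in common, collected in a matrix $U$. The Stack-SVD estimator $\hat U$ consists of $r$ leading left singular vectors of $(Y_1~Y_2)$. The main theorem of that paper \cite[Theorem II.1]{MM} says that $\hat U$ is minimax rate-optimal when all left singular vectors are shared, provided that $p_1\asymp p_2$ or the signal is strong.

This paper makes the following contributions.
\begin{itemize}
\item We prove the lower bound by a direct computation under the uniform prior. The new step is to rotate the unknown right singular vectors as well as the left ones. This replaces the Gaussian mixture, its truncation and the division into signal regimes. It also removes the proviso on dimensions and signal strength.
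\item We prove the upper bound from one deterministic inequality that holds for every noise matrix. The only probabilistic input is the textbook bound for a sample covariance matrix of pure noise, whose proof is included.
\item We deduce the corresponding theorem for partial sharing \cite[Theorem III.1]{MM}, without assuming that the rank is bounded.
\end{itemize}

Section \ref{full} states the main theorem and the two tools behind it, and compares the argument with earlier ones. Section \ref{partial} treats partial sharing, and Section \ref{discussion} comments on the scope of the method. All proofs are in the Appendix.

\subsection{Notation}
Write $p=p_1+p_2$, $X=(X_1~X_2)$, $Y=(Y_1~Y_2)$ and $Z=(Z_1~Z_2)$, and let $a\wedge b=\min(a,b)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $k$-th largest singular value of $A$ is $\sigma_k(A)$, taken to be zero beyond the rank. The set of $n\times r$ matrices with orthonormal columns is $\OO(n,r)$. For $U,\tilde U\in\OO(n,r)$, the two losses are
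\[
\|\sin\Theta(U,\tilde U)\|=\|(I-\tilde U\tilde U^T)U\|=\|UU^T-\tilde U\tilde U^T\|,
\qquad
\|\sin\Theta(U,\tilde U)\|_F^2=\|(I-\tilde U\tilde U^T)U\|_F^2 .
\]
They depend only on the column spaces and satisfy
\begin{equation}\label{norms}
\|\sin\Theta(U,\tilde U)\|_F^2\le r\|\sin\Theta(U,\tilde U)\|^2\le r.
\end{equation}
An estimator is a measurable function of $Y$ with values in $\OO(n,r)$. The constant $C\ge1$ may change from line to line.

\section{Rate-Optimality of Stack-SVD under Full Sharing}\label{full}

\subsection{Upper and lower bounds on the minimax risk}

We use the setting of \cite{MM}, with the noise variance normalized to one. Fix $\delta$ with $\delta^2\ge1/2$, and let $\mathscr G$ be the class of laws of random variables $\xi$ such that
\[
\E\xi=0,\qquad \E\xi^2=1,\qquad \E e^{t\xi}\le e^{\delta^2t^2}\quad\text{for all }t\in\R .
\]
This class contains $N(0,1)$, and for smaller $\delta^2$ it would be empty. For $\gamma>0$, the parameter space is
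\[
\mathscr F_{r,\gamma}=\left\{\begin{array}{c}
X=(X_1~X_2):\ X_i=U\Sigma_iV_i^T,\ U\in\OO(n,r),\ V_i\in\OO(p_i,r),\\
\Sigma_i\text{ positive diagonal},\ i=1,2,\quad \Sigma_1^2+\Sigma_2^2\succeq\gamma^2I_r
\end{array}\right\}.
\]

\begin{theorem}\label{main}
Consider the model (\ref{model}), and put
\[
\psi(\gamma)=\frac{n(\gamma^2+p_1+p_2)}{\gamma^4}.
\]
If the noise entries are i.i.d.\ with any law in $\mathscr G$, then, for a constant $C$ depending only on $\delta$,
\begin{equation}\label{upper}
\sup_{X\in\mathscr F_{r,\gamma}}\E\|\sin\Theta(U,\hat U)\|^2\le C\psi(\gamma)\wedge1,
\qquad
\sup_{X\in\mathscr F_{r,\gamma}}\E\|\sin\Theta(U,\hat U)\|_F^2\le Cr\psi(\gamma)\wedge r.
\end{equation}
If $r\le\frac n2\wedge p_1\wedge p_2$, then for $N(0,1)$ noise, and hence for the worst case over $\mathscr G$,
\begin{equation}\label{lower}
\inf_{\tilde U}\sup_{X\in\mathscr F_{r,\gamma}}\E\|\sin\Theta(U,\tilde U)\|^2\ge\frac18\big(\psi(\gamma)\wedge1\big),
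\qquad
\inf_{\tilde U}\sup_{X\in\mathscr F_{r,\gamma}}\E\|\sin\Theta(U,\tilde U)\|_F^2\ge\frac r8\big(\psi(\gamma)\wedge1\big).
\end{equation}
\end{theorem}

These are the four inequalities of \cite[Theorem II.1]{MM}, where the lower bounds are likewise proved for Gaussian noise. There they require $r\le\frac n2\wedge\frac{p_1}{16}\wedge\frac{p_2}{16}$, together with $p_1\asymp p_2$ or $\gamma^2\gtrsim p_1+p_2$. Theorem \ref{main} shows that Stack-SVD is rate-optimal over $\mathscr F_{r,\gamma}$ however unequal the two matrices are in size. Neither the rank nor the condition number needs to be bounded.

\subsection{Technical tool for the upper bounds}

The upper bounds come from the following deterministic inequality.

\begin{proposition}\label{perturb}
Let $X=U\Lambda V^T$, where $U\in\OO(n,r)$, $V\in\OO(p,r)$, and $\Lambda$ is diagonal with entries at least $\gamma>0$. For any $Z\in\R^{n\times p}$, let $\hat U$ consist of $r$ leading left singular vectors of $Y=X+Z$. Then
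\[
\|\sin\Theta(U,\hat U)\|\le\frac{3\|ZV\|}{\gamma}+\frac{2\|ZZ^T-pI_n\|}{\gamma^2}.
\]
\end{proposition}

There is no smallness condition on $Z$, and the denominators are not random. We can therefore square and take expectations directly.

\subsection{Technical tool for the lower bounds}

The lower bounds come from a Bayes risk inequality for a single matrix.

\begin{proposition}\label{bayes}
Let $Y=\gamma UV^T+Z$, where $U$ is uniform on $\OO(n,r)$, $V$ is uniform on $\OO(p,r)$, $Z$ has i.i.d.\ $N(0,1)$ entries, and the three are independent. Then every estimator $\tilde U$ satisfies
\[
\E\|\sin\Theta(U,\tilde U)\|_F^2\ge\frac{r(n-r)\eta}{1+2n\eta},
\qquad\text{where}\quad
\eta=\frac1{\gamma^2}+\frac{p-r}{\gamma^4}.
\]
\end{proposition}

The form of $\eta$ reflects the proof. Rotating a left singular vector shows that each coordinate of the error correlates with one noise entry, which gives the term $\gamma^{-2}$. Rotating a right singular vector shows that the same coordinate also correlates with $p-r$ products of noise entries, each of which gives a term $\gamma^{-4}$. These noise variables are orthonormal, so their contributions add.

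\subsection{Comparison with earlier proofs}

The upper bound in \cite{MM} is obtained from \cite[Theorem 3]{CZ}. That result combines a one-sided perturbation inequality with three tail estimates: for a least singular value, for $\sigma_{r+1}(Y)$, and for the projection of one block of $Y$ onto the span of another. It then integrates over a good event. Proposition \ref{perturb} replaces these steps. Its proof splits $YY^T$ into $(YV)(YV)^T$ and a pure-noise remainder, a splitting also used in the analysis of Zhou and Chen \cite{ZC}, and then bounds a residual in the manner of \cite{DK}.

The lower bound in \cite{MM} follows \cite{CZ} in treating strong and weak signals separately. Both cases use the metric entropy of the Grassmannian and Fano's lemma. The weak case also needs the Kullback--Leibler divergence between two truncated Gaussian mixtures. To keep the singular vectors of $X_1$ and $X_2$ equal, one Gaussian block is repeated in both matrices. This yields $p_1\wedge p_2$ in place of $p$, and is the source of the condition $p_1\asymp p_2$. Song, Yang and Ma \cite{SYM} allow unequal dimensions in a different model, whose shared directions need not be singular vectors. They too use packings and conditioned Gaussian loadings.

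The prior in Proposition \ref{bayes} needs no truncation, since all its nonzero singular values equal $\gamma$. For the same reason its two blocks automatically have common left singular vectors, which is an instance of the CS decomposition \cite{GVL}. Our first rotation identity, and the way we recover the risk from it, are a direct form of Wahl's argument for the uniform prior \cite{W2}. Alone they give only the term $\gamma^{-2}$. The second identity supplies the term $(p-r)\gamma^{-4}$ without computing the marginal law of $Y$ given $U$. The general idea of improving a Cram\'er--Rao bound by projecting on higher-order scores is due to Bhattacharyya \cite{Bh}.

\section{Extension to Partially Shared Singular Subspaces}\label{partial}

Now let $X_i=(U~U_{i*})\Sigma_iV_i^T$ be a compact SVD of rank $r+r_{i*}$, with singular values in any order, and suppose that $U_{1*}^TU_{2*}=0$. Since $XX^T=X_1X_1^T+X_2X_2^T$, the columns of $(U~U_{1*}~U_{2*})$ are left singular vectors of $X$. Sort them by decreasing singular value, and let $\J$ be the set of positions taken by the columns of $U$. Call $k\ge1$ a \emph{switch} if exactly one of $k$ and $k+1$ lies in $\J$. For fixed $c_0>0$ and for $t>0$, the class $\mathscr H_{r,t}$ of \cite{MM} consists of the matrices $X$ of this form for which
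\begin{equation}\label{gap}
\sigma_k^2(X)-\sigma_{k+1}^2(X)\ge t^2
\quad\text{and}\quad
\sigma_k^2(X)>(1+c_0)\sigma_{k+1}^2(X)
\qquad\text{at every switch }k.
\end{equation}
The oracle estimator $\hat U^{\J}$ consists of the left singular vectors of $Y$ in positions $\J$.

\begin{theorem}\label{ext}
If the noise entries are i.i.d.\ with a law in $\mathscr G$, then (\ref{upper}) holds with $\mathscr F_{r,\gamma}$, $\hat U$ and $\psi(\gamma)$ replaced by $\mathscr H_{r,t}$, $\hat U^{\J}$ and $\psi(t)$, and with $C$ depending only on $\delta$ and $c_0$. If the noise is $N(0,1)$, $r+r_{1*}+r_{2*}\le n/2$ and $r+r_{i*}\le p_i/2$ for $i=1,2$, then (\ref{lower}) holds with the same replacements and with $1/8$ replaced by $1/(32(2+c_0)^2)$.
\end{theorem}

This contains \cite[Theorem III.1]{MM}. Again there is no need for comparable dimensions or a strong signal, and the constants do not depend on $r$.

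\section{Discussion}\label{discussion}

Ma and Ma ask what the minimax rate is when $p_1$ and $p_2$ have different orders. Theorem \ref{main} answers this for $\mathscr F_{r,\gamma}$, which constrains only the combined signal and so allows most of it to lie in the wider matrix. If each matrix has its own prescribed signal strength, the class is smaller and unweighted stacking need not be optimal. We do not address that problem.

The upper bound (\ref{upper}) uses only the SVD of the stacked signal, so its proof applies unchanged to any number of matrices. The lower bound uses the fact that there are two blocks, since two symmetric matrices that sum to the identity commute. It also uses the Gaussian likelihood, and we make no claim for each individual non-Gaussian law.

\appendix[Proofs of the Results]

\subsection{Proof of the main theorem}

We need one standard fact about noise matrices; see \cite[Theorem 4.6.1]{V}.

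\begin{lemma}\label{cov}
Let $B\in\R^{m\times k}$ have independent rows, each of which is a centered vector $z$ with covariance $I_k$ and with $\E e^{\langle z,x\rangle}\le e^{\delta^2\|x\|^2}$ for all $x\in\R^k$. Then $\E\|B^TB-mI_k\|^2\le C(mk+k^2)$, where $C$ depends only on $\delta$.
\end{lemma}

\begin{proof}[PROOF OF THEOREM \ref{main}]
By (\ref{norms}), it suffices to prove the spectral upper bound and the Frobenius lower bound. Write $\psi=\psi(\gamma)$.

\emph{Upper bound.} If $\gamma^2<n$, then $\psi>1$ and there is nothing to prove. Suppose that $\gamma^2\ge n$. Since $XX^T=U(\Sigma_1^2+\Sigma_2^2)U^T$, we have an SVD $X=U\Lambda V^T$ with $\Lambda\succeq\gamma I$. Lemma \ref{cov}, applied to $B=ZV$ and to $B=Z^T$, gives
\begin{equation}\label{moments}
\E\|ZV\|^2\le n+C\sqrt{nr+r^2}\le Cn,
\qquad
\E\|ZZ^T-pI\|^2\le C(np+n^2)\le Cn(p+\gamma^2).
\end{equation}
Squaring the inequality of Proposition \ref{perturb} now yields $\E\|\sin\Theta(U,\hat U)\|^2\le C\psi$.

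\emph{Lower bound.} We first check that the random matrix $X=\gamma UV^T$ of Proposition \ref{bayes} lies in $\mathscr F_{r,\gamma}$ almost surely. Let $B_1$ be the first $p_1$ rows of $V$ and $B_2$ the other $p_2$ rows. Both have rank $r$ almost surely, because $p_i\ge r$ and $V$ has the law of $\Gamma(\Gamma^T\Gamma)^{-1/2}$ for a standard Gaussian $p\times r$ matrix $\Gamma$. Since $B_1^TB_1+B_2^TB_2=I$, a single orthogonal matrix $T$ diagonalizes both summands. Thus $B_iT=V_iD_i$, where $V_i\in\OO(p_i,r)$, the $D_i$ are positive diagonal, and $D_1^2+D_2^2=I$. Hence
\[
X_i=\gamma UB_i^T=(UT)(\gamma D_i)V_i^T,\qquad i=1,2.
\]
So $X\in\mathscr F_{r,\gamma}$, and its shared subspace is the column space of $U$.

The minimax risk is therefore at least the Bayes risk in Proposition \ref{bayes}. From $r\le p/2$ we get $n\eta\ge\psi/2$. With $r\le n/2$, this gives
\begin{equation}\label{eighth}
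\frac{r(n-r)\eta}{1+2n\eta}\ge\frac r2\cdot\frac{n\eta}{1+2n\eta}\ge\frac r4\cdot\frac{\psi}{1+\psi}\ge\frac r8(\psi\wedge1),
\end{equation}
as required.
\end{proof}

\subsection{Proofs of the two propositions}

\begin{proof}[PROOF OF PROPOSITION \ref{perturb}]
Put $Q=I-\hat U\hat U^T$, $s=\|QU\|\le1$, $a=\|ZV\|$ and $b=\|ZZ^T-pI\|$. We may assume that $a\le\gamma s$, since otherwise the claim is immediate. Let $A=YV=U\Lambda+ZV$. As $Y(I-VV^T)=Z(I-VV^T)$, we have
\[
S:=YY^T-pI=AA^T+E,\qquad E=ZZ^T-pI-(ZV)(ZV)^T,\qquad \|E\|\le b+a^2.
\]
The matrix $AA^T$ is positive semidefinite with rank at most $r$. By Weyl's inequality, all eigenvalues of $S$ after the $r$ largest lie in $[-\|E\|,\|E\|]$. The columns of $\hat U$ are $r$ leading eigenvectors of $S$, so $\|QS\|\le\|E\|$. Since $QAA^T=QS-QE$,
\[
2b+2a^2\ \ge\ \|QAA^T\|\ \ge\ \|QA\|\,\sigma_r(A)\ \ge\ (\gamma s-a)(\gamma-a)\ \ge\ \gamma^2s-2\gamma a+a^2 .
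\]
As $a\le\gamma$, we conclude that $\gamma^2s\le3\gamma a+2b$.
\end{proof}

\begin{proof}[PROOF OF PROPOSITION \ref{bayes}]
Realize $U$ and $V$ as the first $r$ columns of independent Haar orthogonal matrices $(u_1,\dots,u_n)$ and $(v_1,\dots,v_p)$, independent of $Z$. Express the estimator and the noise in these bases:
\[
M_{ij}=u_i^T\tilde U\tilde U^Tu_j,\qquad G_{jk}=u_j^TZv_k .
\]
The $G_{jk}$ are i.i.d.\ $N(0,1)$, and $G_{jk}=u_j^TYv_k$ unless $j=k\le r$. The matrix $M$ is an orthogonal projector of rank $r$, so it has trace $r$ and $M_{jj}=\sum_iM_{ij}^2$. Hence the risk $R=\E\|\sin\Theta(U,\tilde U)\|_F^2$ satisfies
\begin{equation}\label{risk}
R=r-\sum_{i\le r}\E M_{ii}=\sum_{j>r}\E M_{jj}\ \ge\sum_{i\le r<j}\E M_{ij}^2 .
\end{equation}

Because $\|\gamma UV^T\|_F$ is constant, the conditional density of the two bases given $Y$, with respect to Haar measure, is proportional to $e^H$, where
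\[
H=\gamma\sum_{l\le r}u_l^TYv_l .
\]
Rotating two vectors of one basis through an angle $\theta$ in their plane preserves Haar measure. Let $\partial$ denote the derivative along such a rotation at $\theta=0$, with $Y$ held fixed. For $F$ smooth in the bases, invariance and compactness give $\int\partial(Fe^H)=0$. Averaging over $Y$, we obtain
\begin{equation}\label{ibp}
\E[F\,\partial H]=-\E[\partial F].
\end{equation}
The estimator depends only on $Y$ and is not differentiated. All integrands below are bounded by a constant multiple of $1+\|Y\|^2$, so the averaging is justified.

Fix $i\le r<j\le n$, and put $d_{ij}=\E(M_{ii}-M_{jj})$. First take the rotation with $\partial u_i=u_j$ and $\partial u_j=-u_i$, and let $F=M_{ij}$. Then $\partial H=\gamma G_{ji}$ and $\partial F=M_{jj}-M_{ii}$, so (\ref{ibp}) gives
\begin{equation}\label{first}
\E[M_{ij}G_{ji}]=d_{ij}/\gamma .
\end{equation}
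Next, for $r<k\le p$, take the rotation with $\partial v_i=v_k$ and $\partial v_k=-v_i$, and let $F=M_{ij}\,u_j^TYv_k=M_{ij}G_{jk}$. Then $\partial H=\gamma G_{ik}$ and $\partial F=-M_{ij}\,u_j^TYv_i=-M_{ij}G_{ji}$, so (\ref{ibp}) and (\ref{first}) give
\begin{equation}\label{second}
\E[M_{ij}G_{jk}G_{ik}]=d_{ij}/\gamma^2 .
\end{equation}

The variable $G_{ji}$ and the $p-r$ products $G_{jk}G_{ik}$ are centered, have variance one, and involve disjoint sets of entries of $G$. They are therefore orthonormal in $L^2$. By (\ref{first}), (\ref{second}) and Bessel's inequality,
\[
\E M_{ij}^2\ \ge\ \frac{d_{ij}^2}{\gamma^2}+(p-r)\frac{d_{ij}^2}{\gamma^4}\ =\ \eta\,d_{ij}^2\ \ge\ \eta\,(2d_{ij}-1).
\]
Sum over the $r(n-r)$ pairs $(i,j)$. By (\ref{risk}), the left sides sum to at most $R$, and
\[
\sum_{i\le r<j}d_{ij}=(n-r)(r-R)-rR=r(n-r)-nR .
\]
Thus $R\ge\eta\,\big(r(n-r)-2nR\big)$, which is the claim.
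\end{proof}

\subsection{Proof of the technical lemma}

\begin{proof}[PROOF OF LEMMA \ref{cov}]
We recall the usual net argument. For a unit vector $x$, the variable $\|Bx\|^2-m$ is a sum of $m$ independent centered variables with sub-exponential norms at most $C$. Bernstein's inequality \cite[Section 2.8]{V} gives
\[
\mathbb P\Big(\big|\|Bx\|^2-m\big|>C(\sqrt{mw}+w)\Big)\le2e^{-w},\qquad w\ge0.
\]
The unit sphere of $\R^k$ has a $1/4$-net with at most $9^k$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net \cite[Sections 4.2 and 4.4]{V}. A union bound with $w=3k+u$ yields
\[
\mathbb P\Big(\|B^TB-mI\|^2>C\big(m(k+u)+(k+u)^2\big)\Big)\le2e^{-u},\qquad u\ge0.
\]
Integrating this tail proves the lemma, and completes the proof of Theorem \ref{main}.
\end{proof}

\subsection{Proof of the extension to partial sharing}

\begin{proof}[PROOF OF THEOREM \ref{ext}]
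By (\ref{norms}), it again suffices to prove the spectral upper bound and the Frobenius lower bound.

\emph{Upper bound.} Let the columns of $\bar V$ be an orthonormal basis of the row space of $X$, and put $a=\|Z\bar V\|$ and $b=\|ZZ^T-pI\|$. Fix a switch $k$. Write $X=U_{[k]}\Lambda V_{[k]}^T+N$, where the first term consists of the $k$ leading terms of the SVD, and put $\gamma=\sigma_k(X)$ and $\nu=\sigma_{k+1}(X)=\|N\|$. Let $\hat U_{[k]}$ consist of the first $k$ left singular vectors of $Y$, and put $Q=I-\hat U_{[k]}\hat U_{[k]}^T$ and $s_k=\|QU_{[k]}\|$. We claim that
\begin{equation}\label{gapped}
(\gamma^2-\nu^2)s_k\le7\gamma a+2b .
\end{equation}
As before, we may assume that $a\le\gamma s_k$. With $A=YV_{[k]}=U_{[k]}\Lambda+ZV_{[k]}$,
\[
S:=YY^T-pI=AA^T+NN^T+E,\qquad E=ZZ^T-pI-(ZV_{[k]})(ZV_{[k]})^T+ZN^T+NZ^T,
\]
and $\|E\|\le b+a^2+2\nu a$. Weyl's inequality gives $\|QS\|\le\nu^2+\|E\|$. Since $QS=QSQ$, it follows that $\|QSU_{[k]}\|\le\nu^2s_k+\|E\|$. Using $N^TU_{[k]}=0$, we obtain
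\[
(\gamma s_k-a)(\gamma-a)\le\|QA\|\,\sigma_k(A^TU_{[k]})\le\|QAA^TU_{[k]}\|\le\nu^2s_k+2\|E\| .
\]
Expanding and using $a,\nu\le\gamma$ proves (\ref{gapped}).

Summation by parts gives $UU^T=\sum_k(\mathbf 1_{k\in\J}-\mathbf 1_{k+1\in\J})U_{[k]}U_{[k]}^T$, where only switches contribute. The same formula holds for $\hat U^{\J}$ and the $\hat U_{[k]}$. By (\ref{gap}) and (\ref{gapped}),
\[
\|\sin\Theta(U,\hat U^{\J})\|\le\sum_{\text{switches }k}s_k
\le C\sum_{\text{switches }k}\Big(\frac a{\sigma_k(X)}+\frac b{\sigma_k^2(X)}\Big)
\le C\Big(\frac at+\frac b{t^2}\Big).
\]
The last step sums geometric series: at the switches, the values $\sigma_k^2(X)$ are at least $t^2$, and consecutive ones differ by a factor of at least $1+c_0$. If $t^2<n$, the desired bound is trivial. Otherwise, since $\bar V$ has at most $n$ columns, Lemma \ref{cov} gives $\E a^2\le Cn$ and $\E b^2\le Cn(p+t^2)$ as in (\ref{moments}), and the bound follows.

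\emph{Lower bound.} Put $n'=n-r_{1*}-r_{2*}$, $p_i'=p_i-r_{i*}$ and $\gamma^2=(2+c_0)t^2$. The assumptions give $n'\ge\max(2r,n/2)$ and $p_i'\ge\max(r,p_i/2)$. Draw $(X_1'~X_2')\in\R^{n'\times(p_1'+p_2')}$ from the prior of Proposition \ref{bayes}, and set
\[
X_1=\begin{pmatrix}X_1'&0\\0&tI_{r_{1*}}\\0&0\end{pmatrix},
\qquad
X_2=\begin{pmatrix}X_2'&0\\0&0\\0&tI_{r_{2*}}\end{pmatrix}.
\]
As shown in the proof of Theorem \ref{main}, $X_1'$ and $X_2'$ almost surely have rank $r$ and common left singular vectors. In $X$, the shared singular values equal $\gamma$ and the unshared ones equal $t$. The only switch is $k=r$, so $X\in\mathscr H_{r,t}$.

Condition on the entries of $Y_1$ and $Y_2$ outside their upper left blocks. These entries are independent of the signal and of the noise in those blocks. Given an estimator, project its column space onto the first $n'$ coordinates, and enlarge the image if necessary to an $r$-dimensional subspace of $\R^{n'}$. The columns of $U$ lie in $\R^{n'}$, so their distances to the estimated subspace do not increase, and neither does the Frobenius loss. Proposition \ref{bayes} and (\ref{eighth}) now bound the Bayes risk below by
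\[
\frac r8\Big(\frac{n'(\gamma^2+p_1'+p_2')}{\gamma^4}\wedge1\Big)\ \ge\ \frac{r}{32(2+c_0)^2}\big(\psi(t)\wedge1\big). \qedhere
\]
\end{proof}

\end{document}
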